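\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\A{\mathbf{A}}
\def\Ph{\boldsymbol{\Phi}}
\def\x{\mathbf{x}}
\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\bigO{\mathcal{O}}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On sparse matrices built from expander graphs of several degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjacency matrix of an expander graph has a single left degree. We ask how many different degrees an optimal sketching matrix needs when the signals have a prescribed family of supports. The answer is the integer part of the permitted $\ell_1$ distortion $D$. For every family with a transitive symmetry group and every non-integer $D$, a stack of $\lfloor D\rfloor$ random sparse matrices is optimal among all real matrices, up to constants, in both rows and nonzeros per column. Hence the order of the optimal number of rows is a step function of $D$, and for block and tree sparsity it jumps at every integer. For arbitrary families the optimum varies by at most a polylogarithmic factor between integers. We also characterize the families that admit the degree $d=\bigO(\log_s(N/s))$ proposed by Bah and Tanner.
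\end{abstract}

\section{Introduction}\label{sec:intro}
A binary $n\times N$ matrix with $d$ ones per column nearly preserves the $\ell_1$ norm of $s$-sparse vectors, after scaling, if it is the adjacency matrix of a lossless expander \cite{bgiks}. This is the $\ell_1$ restricted isometry property (RIP-1). A random matrix has it with $n=\bigO(s\log(N/s))$ and $d=\bigO(\log(N/s))$. The first parameter is the length of the sketch, and the second is the cost of updating it.

Bah and Tanner \cite{bt18}, refining their dyadic splitting analysis \cite{bt13}, stated that $d=\bigO(\log_s(N/s))$ suffices with the same $n$. They observed that such degrees were previously known only when the supports are confined to a \emph{model}, such as blocks or rooted trees \cite{ir,bbc}. Some restriction on the supports is in fact necessary, as we explain in Section \ref{sec:compare}. Their proposal nevertheless draws attention to a real phenomenon: supports of different sizes call for different degrees. A degree must be large enough to tell apart the supports of a given size, and small enough for their neighbors to fit in $n$ rows. This leads to our question. \emph{Which degrees does a given model need, and what is gained by using several of them in one matrix?}

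We attach to each support size an interval of suitable degrees. If $J$ numbers meet all these intervals, then a stack of $J$ random sparse matrices has distortion arbitrarily close to $J$. Conversely, for a transitive model, any real matrix with distortion below $J+1$ yields $J$ such numbers. Each direction loses only a constant factor in $n$. So relaxing the distortion from $1.01$ to $1.99$ saves at most a constant factor, while relaxing it from $1.99$ to $2.01$ can save a power of $s$. The same happens at every larger integer.

The closest earlier work is by Indyk and Razenshteyn \cite{ir}. They found the optimal number of rows for the block and tree models of \cite{bcdh} when the distortion is sufficiently close to $1$. Algorithms for such matrices appear in \cite{bbc,his}, and large distortion was studied for unrestricted supports in \cite{agr}. Combining sketches at several scales is a known device for $\ell_1$ embeddings, see for instance \cite{gstv,vz}. Our lower bound builds on the random signs of \cite{ir} and the counting argument of Nachin \cite{nachin}. To our knowledge the formula for general transitive models and the jumps at the integers are new.

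Section \ref{sec:prelim} fixes the terminology and Section \ref{sec:results} states the results. Section \ref{sec:construct} describes the construction and the obstruction that matches it. Section \ref{sec:discuss} compares the results with earlier ones. The remaining proofs are in Section \ref{sec:proofs}, followed by a conclusion and an appendix of standard estimates.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown, and $\log^+=\max(\log,0)$. The symbol $\asymp_D$ means equality up to positive factors depending only on $D$. A subscript $\cS$ restricts a vector to the coordinates in $\cS$, or a matrix to those columns.

The set of binary $n\times N$ matrices with $d$ ones per column is $\cB(N,n;d)$, and draws from it are uniform. For such a matrix, $\Gamma(\cS)$ is the set of rows met by the columns in $\cS$, and
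\[
\loss(\cS)=d|\cS|-|\Gamma(\cS)|.
\]
In any ordering of $\cS$, the loss counts the ones lying in a row already met by an earlier column. For $m,u>0$ we put
\[
\psi_m(u)=u\left(1+\log^+(m/u)\right).
\]
This function is nondecreasing in both $m$ and $u$, and $\psi_{cm}(cu)=c\,\psi_m(u)$.

\subsection{Definitions}
\begin{definition}[Model]
A model is a family $\cM$ of subsets of $[N]$ that contains all singletons and is closed under taking subsets. Its sparsity $s$ is the largest size of a member, and $\cM^{(2)}$ is the family of unions of two members. The model is transitive if the permutations preserving $\cM$ act transitively on $[N]$.
\end{definition}

In the \emph{block model}, $[N]$ is partitioned into blocks of size $b$, and the members are the subsets of unions of $s/b$ blocks. This model is transitive, and $b=1$ gives ordinary sparsity. In the \emph{tree model}, $[N]$ is the node set of a complete binary tree, and the members are the subsets of $s$-node subtrees containing the root.

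\begin{definition}[Distortion]
A real matrix has distortion at most $D$ on $\cM$ if some positive multiple $\Ph$ of it satisfies
\begin{equation}\label{eq:rip}
D^{-1}\|\x\|_1\le\|\Ph\x\|_1\le\|\x\|_1\qquad\text{whenever }\operatorname{supp}\x\in\cM^{(2)}.
\end{equation}
The least number of rows of such a matrix is $n^*(\cM,D)$.
\end{definition}

Thus $\Ph$ preserves distances between model-sparse vectors up to a factor $D$. In the usual normalization of RIP-1, the restricted isometry constant is $\delta=(D-1)/(D+1)$.

\begin{definition}[Stack]
The stack of matrices $\A_j\in\cB(N,n_0;d_j)$, $j\in[J]$, is the $Jn_0\times N$ matrix obtained by placing the matrices $\A_j/(Jd_j)$ one above another.
\end{definition}

\begin{definition}[Windows]
For $k\in[s]$, fix a largest family $\cP_k$ of $k$-element members of $\cM$ any two of which share at most $k/2$ elements, and let $h_k=\log|\cP_k|$. Put
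\[
w_k(t)=tk\exp\left(\frac{h_k}{tk}\right),\qquad I_k(m)=\{t\ge1:\ w_k(t)\le m\}.
\]
We call $I_k(m)$ the window of size $k$, and define
\begin{equation}\label{eq:W}
W_J(\cM)=\min_{t_1,\dots,t_J\ge1}\ \max_{k\in[s]}\ \min_{j\in[J]}w_k(t_j),
\qquad
\tau(m)=\max_{k\in[s]}\ \min I_k(m).
\end{equation}
\end{definition}

Each $w_k$ is convex and tends to infinity, so a window is empty or a compact interval. The number $W_J$ is the least $m$ for which $J$ points meet all the windows. The function $\tau$ is defined once all windows are nonempty, and it is nonincreasing. We will often use that
\begin{equation}\label{eq:window}
t\in I_k(m)\quad\Longrightarrow\quad tk\le m\quad\text{and}\quad h_k\le tk\log\frac{m}{tk}\le\psi_m(tk).
\end{equation}

\section{Results}\label{sec:results}
The main theorem determines the number of rows and the column sparsity together.

\begin{theorem}\label{thm:main}
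Let $J\ge1$ be an integer and $J<D<J+1$. There is $C=C(D)$ such that the following hold.
\begin{itemize}
\item[a)] For every model and every $m\ge W_J(\cM)$, some stack of $J$ matrices has distortion at most $D$, at most $Cm$ rows, and at most $C\tau(m)$ nonzeros per column.
\item[b)] If $\cM$ is transitive and a real matrix with $n$ rows has distortion at most $D$, then $Cn\ge W_J(\cM)$, and the matrix has on average at least $\tau(Cn)/C$ nonzeros per column.
\end{itemize}
In particular, every transitive model satisfies
\[
n^*(\cM,D)\asymp_D W_{\lfloor D\rfloor}(\cM).
\]
\end{theorem}

The proof is in Section \ref{sec:pmain}. Without any symmetry, the distortion can still be rounded down at a polylogarithmic cost.

\begin{theorem}\label{thm:all}
Let $J\ge1$ be an integer and $J<D'<D<J+1$. For every model, with $n=n^*(\cM,D)$,
\[
n^*(\cM,D')\le C(D,D')\,n\log^J(2n).
\]
\end{theorem}

This is proved in Section \ref{sec:pall}. The next corollary, proved in Section \ref{sec:pblock}, shows that every jump occurs.

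\begin{corollary}\label{cor:block}
Let $J\ge1$ be an integer, $J<D<J+1$ and $N\ge64s$. For the block model,
\begin{equation}\label{eq:block}
n^*(\cM,D)\asymp_D s+\frac{s\log(N/s)}{b^{1-1/J}\log(2b)},
\end{equation}
and this order is attained with $\bigO_D(1+\log_{2b}(N/s))$ nonzeros per column. For the tree model with $s\ge10\log N$,
\begin{equation}\label{eq:tree}
n^*(\cM,D)\asymp_D\frac{s\,(\log(N/s))^{1/J}}{\log\log(N/s)}.
\end{equation}
\end{corollary}

For example, signals supported on one of $2^s$ disjoint blocks of size $s$ need $\Theta_D(s^{1+1/\lfloor D\rfloor}/\log s)$ rows. Finally, we identify the models that admit the parameters proposed in \cite{bt18}. The proof is in Section \ref{sec:plog}.

\begin{corollary}\label{cor:log}
For a sequence of models with $s\ge3$ and $N\ge s^2$, put $t=\log_s(N/s)$ and $m=s\log(N/s)$. The following are equivalent.
\begin{itemize}
\item[i)] $h_k=\bigO\big(tk\log(es\log(s)/k)\big)$, uniformly in $k\in[s]$.
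\item[ii)] For every $\e\in(0,\frac12)$ there are $d=\bigO(t/\e)$ and $n=\bigO(m/\e^2)$ such that, with probability at least $1-1/m$, a draw from $\cB(N,n;d)$ has $|\Gamma(\cT)|\ge(1-\e)d|\cT|$ for all $\cT\in\cM^{(2)}$.
\item[iii)] Some matrices in $\cB(N,n;d)$, with $d=\bigO(t)$ and $n=\bigO(m)$, have bounded distortion.
\end{itemize}
For transitive models, iii) may be extended to all real matrices with $\bigO(m)$ rows and on average $\bigO(t)$ nonzeros per column.
\end{corollary}

\section{Construction}\label{sec:construct}
Each layer of the stack is responsible for one range of support sizes. It may expand poorly on sets that are smaller or larger. The first lemma, proved in Section \ref{sec:player}, supplies such a layer.

\begin{lemma}\label{lem:layer}
Let $0<\e\le1$, $1\le t\le m$, $a\ge0$ and $K\ge m/t$. Suppose that $h_k\le\psi_m(tk)$ for all $a<k\le s$. Let $d=\lceil14t/\e\rceil$ and $n_0\ge e^2dK/\e$. With probability at least $1-1/(4m)$, a draw from $\cB(N,n_0;d)$ satisfies
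\[
\loss(\cT)\le\e d|\cT|+2ad\qquad\text{for all }\cT\in\cM^{(2)}\text{ with }|\cT|\le K.
\]
\end{lemma}

Write $x_1^*\ge x_2^*\ge\cdots$ for the magnitudes of the entries of $\x$, continued by zeros. The second lemma, proved in Section \ref{sec:pband}, says that a layer retains the entries whose ranks lie in its range.

\begin{lemma}\label{lem:band}
Let $K\ge1$ and $0\le K'\le K$ be integers. Suppose that $\A\in\cB(N,n_0;d)$ has $\loss(\cT)\le\e d(|\cT|+K')$ for all $\cT\in\cM^{(2)}$ with $|\cT|\le2K$. If $\operatorname{supp}\x\in\cM^{(2)}$, then
\[
\frac1d\|\A\x\|_1\ge\sum_{K'<r\le K}x_r^*-7\e\|\x\|_1.
\]
\end{lemma}

We now choose the ranges so that they cover all ranks.

\begin{theorem}\label{thm:stack}
Let $m\ge W_J(\cM)$, $0<\e<1/(7J)$ and $n_0=\lceil700m/\e^3\rceil$. There are degrees $d_1,\dots,d_J\le15\tau(m)/\e$ such that the stack of independent draws from $\cB(N,n_0;d_j)$ satisfies \eqref{eq:rip} with $D=J/(1-7J\e)$, with probability at least $(1-1/(4m))^J$.
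\end{theorem}

\begin{proof}
Choose $t_1\ge\dots\ge t_J$ meeting all windows $I_k(m)$. By discarding useless points and repeating others, we may assume that each lies in a window, so $t_j\le m$. Replacing $t_j$ by $\min(t_j,\tau(m))$ keeps it in every window that contained it, so we may also assume $t_j\le\tau(m)$. The window of size $s$ gives $t_Js\le m$. Put $a_1=K_0=0$ and
\[
a_j=\frac{m}{t_{j-1}}\quad(j\ge2),\qquad
K_j=\left\lceil\frac{2m}{\e t_j}\right\rceil\le\frac{3m}{\e t_j},\qquad
d_j=\left\lceil\frac{14t_j}{\e}\right\rceil\le\frac{15t_j}{\e}.
\]
Then $K_0\le\dots\le K_J$, $K_J\ge2s$ and $2a_j\le\e K_{j-1}$.

Let $a_j<k\le s$ and take $t_i\in I_k(m)$. Since $t_ik\le m$, we have $i\ge j$, and \eqref{eq:window} gives $h_k\le\psi_m(t_jk)$. Also $e^2d_j(2K_j)/\e\le90e^2m/\e^3\le n_0$. Thus Lemma \ref{lem:layer} applies to layer $j$ with $(t,a,K)=(t_j,a_j,2K_j)$. Its conclusion implies the hypothesis of Lemma \ref{lem:band} with $(K',K)=(K_{j-1},K_j)$. If this holds for all layers, summing over $j$ gives
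\[
\|\Ph\x\|_1=\frac1J\sum_{j=1}^J\frac{\|\A_j\x\|_1}{d_j}\ge\frac{1-7J\e}{J}\|\x\|_1.
\]
The upper bound in \eqref{eq:rip} holds because each column has $\ell_1$ norm one.
\end{proof}

To show that the construction is optimal, we assign degrees to the entries of an arbitrary matrix. The nonzeros of $\A/d$ equal $1/d$, so we regard the reciprocal of a magnitude as a degree, up to a constant. The next lemma, proved in Section \ref{sec:pmass}, says that every window must then receive a share of about $1/D$ of the mass.

\begin{lemma}\label{lem:mass}
Let $0<\eta\le\frac12$, $\lambda=8/\eta^2$ and $\Lambda=44/\eta^4$. Let the $n\times N$ matrix $\Ph$ satisfy \eqref{eq:rip}. Let $\mu_i$ be the measure that places mass $|\Phi_{ri}|$ at the point $\lambda/|\Phi_{ri}|$ for each nonzero entry of column $i$. Then for every $k\in[s]$,
\[
\max_{i\in[N]}\mu_i\big(I_k(\Lambda n)\big)\ge\frac1D-4\eta.
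\]
If $\cM$ is transitive, the same lower bound holds for $\mu(I_k(\Lambda n))$, where $\mu=\frac1N\sum_i\mu_i$.
\end{lemma}

The columns of $\Ph$ have $\ell_1$ norm at most one. Hence these measures are supported in $[1,\infty)$ and have mass at most one. If $\bar d$ is the average number of nonzeros per column, then
\begin{equation}\label{eq:moment}
\int t\,\mathrm{d}\mu(t)=\lambda\bar d.
\end{equation}

\section{Discussion}\label{sec:discuss}
\subsection{Comparison to other constructions}\label{sec:compare}
For $J=1$, the orders in Corollary \ref{cor:block} are those of \cite{ir}, where the lower bounds are proved for sufficiently small $\delta$. The corollary shows that they persist for all $\delta<1/3$, and that they fail for every $\delta>1/3$ once $b$ and $N/s$ are both large and $\log_b(N/s)$ is unbounded (for trees, once $N/s$ is unbounded). Further phase transitions occur at $\delta=1/2,3/5,2/3,\dots$. Table \ref{tab} lists the first steps.

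\begin{table}[h]
\centering
\caption{Order of the optimal number of rows, with $L=\log(N/s)$.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $0<\delta<1/3$ & $1/3<\delta<1/2$ & $1/2<\delta<3/5$\\
\hline
All supports & $sL$ & $sL$ & $sL$\\
Rooted trees & $sL/\log L$ & $sL^{1/2}/\log L$ & $sL^{1/3}/\log L$\\
One of $2^s$ blocks & $s^2/\log s$ & $s^{3/2}/\log s$ & $s^{4/3}/\log s$\\
\hline
\end{tabular}
\end{table}

A matrix with a single degree, as in \cite{bgiks,bt13,bt18,ir,bbc}, cannot leave the first step.

\begin{proposition}\label{pro:single}
For every model and every $D\ge1$, a matrix in $\cB(N,n;d)$ with distortion at most $D$ has $n\ge W_1(\cM)/(44(5D)^4)$.
\end{proposition}
\begin{proof}
All the measures $\mu_i$ are concentrated at one common point. By Lemma \ref{lem:mass} with $\eta=1/(5D)$, this point lies in every window $I_k(\Lambda n)$.
\end{proof}

\begin{remark}
For unrestricted supports and $N\ge64s$, we have $h_s\ge\frac14s\log(N/s)$ by \eqref{eq:hlower} below. So condition i) of Corollary \ref{cor:log} fails as $s\to\infty$, and the degree stated in \cite[Theorem 3.1]{bt18} is not attainable in that generality. For small $\e$ this already follows from \cite{nachin}, see \cite[Theorem 5]{ir}. The extra factor $\log s$ enters through the quantity called $\eta$ in \cite[Proposition 6.2]{bt18}. In the notation of that paper it is at most $\beta a_i/n$ and depends on the level $i$, but it is summed over the levels as a constant. On the other hand, condition i) does hold for every model with $N^{\bigO(1)}$ maximal supports, since then $h_k\le\bigO(\log N)+k\log(es/k)$.
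\end{remark}

\begin{remark}
Theorem \ref{thm:main}b) needs some homogeneity. Consider the model generated by one set of size $s$ and $2^s$ further singletons. Applying \eqref{eq:window} with $k=1$ and $k=s$ gives $W_1=\Omega(s^2/\log s)$. Treating the two groups of coordinates separately takes only $\bigO_D(s)$ rows.
\end{remark}

\subsection{Implications for combinatorial compressed sensing}
The distortion determines, within a factor of two, how much measurement noise must be amplified. Normalize the columns of $\Ph$ to have $\ell_1$ norm at most one. Suppose a decoder, given $\mathbf y=\Ph\x+\mathbf e$, achieves $\|\widehat\x-\x\|_1\le C_2\|\mathbf e\|_1$ for all model-sparse $\x$ and all $\mathbf e$. Applying it to $\mathbf y=\Ph(\x+\x')/2$ shows that \eqref{eq:rip} holds with $D=C_2$. Conversely, under \eqref{eq:rip}, a model-sparse minimizer of $\|\mathbf y-\Ph\widehat\x\|_1$ achieves $C_2=2D$, by the triangle inequality (compare \cite[Appendix A]{ir}). So the number of measurements needed for amplification $C_2$ lies between $n^*(\cM,C_2)$ and $n^*(\cM,C_2/2)$.

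\section{Proofs}\label{sec:proofs}
\subsection{Theorem \ref{thm:main}}\label{sec:pmain}
Part a) is Theorem \ref{thm:stack} with $\e=(1-J/D)/(7J)$. For part b), normalize the matrix as in \eqref{eq:rip} and put
\begin{equation}\label{eq:eta}
\eta=\frac15\left(\frac1D-\frac1{J+1}\right).
\end{equation}
Lemma \ref{lem:mass} gives $\mu(I_k(\Lambda n))>1/(J+1)$ for every $k$.

Let $\omega\in(0,1]$ be the total mass of $\mu$. Define its quantiles by
\[
t_j=\min\left\{t:\ \mu([1,t])\ge\frac{j\omega}{J+1}\right\},\qquad j\in[J].
\]
Each component of $[1,\infty)\setminus\{t_1,\dots,t_J\}$ has mass at most $1/(J+1)$. Therefore every interval of larger mass contains a quantile. In particular the quantiles meet all windows, and $W_J(\cM)\le\Lambda n$.

Finally, restricting the integral \eqref{eq:moment} to the window with the largest left endpoint gives $\lambda\bar d\ge\tau(\Lambda n)/(J+1)$. Since $\tau$ is nonincreasing, any $C\ge\max(\Lambda,\lambda(J+1))$ works. \qed

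\subsection{Theorem \ref{thm:all}}\label{sec:pall}
Let $\Ph$ have $n$ rows and satisfy \eqref{eq:rip}. Take $\eta$ from \eqref{eq:eta} and put $m=\Lambda n$. Let $t_{i1},\dots,t_{iJ}$ be the quantiles of $\mu_i$, and round each $\min(t_{ij},m)$ up to a power of two. The rounded tuples partition $[N]$ into at most $(2+\log_2m)^J$ classes.

Fix a class $\cV$ with tuple $(u_1,\dots,u_J)$. Consider the model $\cM_\cV=\{\cS\in\cM:\cS\subseteq\cV\}$ on $\cV$, with its own functions $w_k$ and windows. By Lemma \ref{lem:mass} for $\Ph_\cV$, each window $I_k(m)$ has $\mu_i$-mass greater than $1/(J+1)$ for some $i\in\cV$. It therefore contains some $t_{ij}$. Then $t_{ij}\le m$ and $t_{ij}\le u_j\le2t_{ij}$, so $w_k(u_j)\le2w_k(t_{ij})\le2m$. Hence $W_J(\cM_\cV)\le2m$.

Theorem \ref{thm:main}a) now gives a stack for $\cM_\cV$ with distortion at most $D'$ and $\bigO_{D'}(m)$ rows. The block diagonal matrix formed from these stacks satisfies \eqref{eq:rip} on $\cM$ with $D'$ in place of $D$. \qed

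\subsection{Lemma \ref{lem:layer}}\label{sec:player}
Write $\psi=\psi_m$. We split supports into pieces of geometrically decreasing size, as in chaining arguments.

Let $\cS\in\cM$ have size $k_0>a$. By the maximality of $\cP_{k_0}$, some member of it contains more than half of $\cS$. Remove this intersection from $\cS$, and repeat on the remainder until at most $a$ elements are left. Call the removed set the \emph{core} of $\cS$. A set of size at most $a$ has empty core.

We count the cores of members of size at most $k$. The successive sizes $k_0>k_1>\cdots$ at which a removal takes place form a subset of $[k]$, and they satisfy $a<k_i\le k/2^i$. Given these sizes, the $i$th piece has at most $2^{k_i}e^{h_{k_i}}$ possibilities. Moreover $\psi(u/2^i)\le2^{-i}(1+i\log2)\psi(u)$ and $k\le\psi(tk)$. So the logarithm of the number of cores is at most
\[
k\log2+2k\log2+\sum_{i\ge0}\psi(tk/2^i)\le(2+5\log2)\psi(tk)\le6\psi(tk).
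\]
Taking unions of two cores, we obtain a list of at most $e^{12\psi(tk)}$ sets of size at most $k$, with the following property. Every $\cT\in\cM^{(2)}$ of size $k$ contains a listed set $\cT'$ with $|\cT\setminus\cT'|\le2a$, and hence with $\loss(\cT)\le\loss(\cT')+2ad$.

For $k\le K$ and a listed $\cT'$, Lemma \ref{lem:tail} and $K\ge m/t$ give
\[
\operatorname{Prob}\big(\loss(\cT')\ge\e dk\big)
\le\left(\frac{edk}{\e n_0}\right)^{\e dk}
\le\left(\frac{k}{eK}\right)^{14tk}\le e^{-14\psi(tk)}.
\]
Since $\psi(tk)\ge k$ and $\psi(tk)\ge\psi(1)=1+\log m$, the total failure probability is at most
\[
\sum_{k\ge1}e^{-2\psi(tk)}\le\frac1{em}\sum_{k\ge1}e^{-k}<\frac1{4m}.
\]
This proves the lemma. \qed

\subsection{Lemma \ref{lem:band}}\label{sec:pband}
We adapt the collision counting of \cite{bgiks}. Label the support of $\x$ by $1,2,\dots$ in order of decreasing magnitude. Cut it into consecutive groups $\cT_0,\cT_1,\dots$ of size $K$, the last possibly smaller.

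For $r\in\cT_0$, let $c_r$ count the ones of column $r$ in rows met by earlier columns. Then $c_1+\dots+c_r\le\e d(r+K')$. The weights $v_r=\min(x_r^*,x_{K'+1}^*)$ are nonincreasing, so summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{r\in\cT_0}c_rv_r\le\e d\Big(\sum_{r\in\cT_0}v_r+K'x_{K'+1}^*\Big)\le2\e d\|\x\|_1.
\end{equation}
Let $\mathcal Y$ consist of the rows in $\Gamma(\cT_0)$ whose first column has label greater than $K'$. A column $r\in\cT_0$ with $r>K'$ is first in $d-c_r$ rows of $\mathcal Y$, and it meets at most $c_r$ other rows of $\mathcal Y$. For these columns $v_r=x_r^*$. The triangle inequality and \eqref{eq:abel} give
\[
\|(\A\x_{\cT_0})_{\mathcal Y}\|_1\ge\sum_{r\in\cT_0,\ r>K'}(d-2c_r)x_r^*
\ge d\sum_{K'<r\le K}x_r^*-4\e d\|\x\|_1.
\]
For $i\ge1$, the columns in $\cT_i$ have at most $\loss(\cT_0\cup\cT_i)\le3\e dK$ ones in $\mathcal Y$. The entries of $\x$ on $\cT_i$ have magnitude at most $\|\x_{\cT_{i-1}}\|_1/K$. All these groups together therefore change the norm on $\mathcal Y$ by at most $3\e d\|\x\|_1$. \qed

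\subsection{Lemma \ref{lem:mass}}\label{sec:pmass}
Fix $k$, and put $m=\Lambda n$ and $I=I_k(m)$. Let $\sigma=\max_i\mu_i(I)$ in general, and $\sigma=\mu(I)$ in the transitive case. We must show that $1/D\le\sigma+4\eta$. Since $\Ph$ is injective on vectors with a fixed support in $\cM$, we have $k\le s\le n$.

\paragraph{Step 1: splitting the matrix.}
Put $\beta=m/(ek)>1$. The function $f(t)=tk\log(m/(tk))$ increases on $[1,\beta]$, and $I=\{t\ge1:f(t)\ge h_k\}$. Let $\alpha$ be the least point of $I\cap[1,\beta]$, or $\alpha=\beta$ if there is none. Then
\begin{equation}\label{eq:alpha}
[\alpha,\beta)\subseteq I,\qquad\text{and}\qquad h_k\ge f(\alpha)\ \text{ if }\alpha>1.
\end{equation}
Write $\Ph=\Ph^{\rm big}+\Ph^{\rm mid}+\Ph^{\rm small}$, where the three parts contain the entries with magnitudes in $(\lambda/\alpha,\infty)$, $(\lambda/\beta,\lambda/\alpha]$ and $[0,\lambda/\beta]$ respectively. Column $i$ of $\Ph^{\rm mid}$ has $\ell_1$ norm at most $\mu_i(I)$. Each column of $\Ph^{\rm big}$ has fewer than $\alpha/\lambda$ nonzeros.

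\paragraph{Step 2: choosing supports.}
Lemma \ref{lem:pack} gives $k'\in[k/2,k]$ and a nonempty family $\cF$ of $k'$-element members of $\cM$, with pairwise intersections at most $\eta k'$ and $\log|\cF|\ge\eta h_k/2-k$. Call a $k'$-set $\cS$ \emph{light} if
\[
\sum_{i\in\cS}\mu_i(I)\le(\sigma+\eta)k'.
\]
When $\sigma$ is the maximum, every such set is light. In the transitive case, apply a uniformly random symmetry of $\cM$ to $\cF$. For each image the sum has mean $\sigma k'$. By Markov's inequality the image is light with probability at least $\eta/(\sigma+\eta)\ge\eta/2$. Keeping the light images under a suitable symmetry, we may assume in both cases that $\cF$ is nonempty, consists of light sets, and satisfies
\begin{equation}\label{eq:F}
\log|\cF|\ge\eta h_k/2-k-\log(2/\eta).
\end{equation}

\paragraph{Step 3: cancelling the small entries.}
Each column of $\Ph^{\rm small}$ has squared $\ell_2$ norm at most $\lambda/\beta$. If $\x$ has independent uniform signs on $\cS\in\cF$ and vanishes elsewhere, the Cauchy--Schwarz inequality gives
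\[
\mathbb E\|\Ph^{\rm small}\x\|_1\le\sqrt{nk'\lambda/\beta}\le k'\sqrt{2e\lambda/\Lambda}\le\eta k'.
\]
So for each $\cS\in\cF$ we can fix a sign vector $\x^\cS$ with support $\cS$ such that
\begin{equation}\label{eq:rest}
\|(\Ph^{\rm mid}+\Ph^{\rm small})\x^\cS\|_1\le(\sigma+2\eta)k'.
\end{equation}
If $\alpha\le\lambda$, then $\Ph^{\rm big}=0$, and \eqref{eq:rest} already gives $1/D\le\sigma+2\eta$.

\paragraph{Step 4: cancelling the big entries.}
Suppose that $\alpha>\lambda$. Put $u=\alpha k/\lambda>k$ and $X=\log(m/(\alpha k))\ge1$. By \eqref{eq:alpha} we have $h_k\ge\lambda uX$, so \eqref{eq:F} gives
\begin{equation}\label{eq:many}
\log|\cF|\ge uX\big(4/\eta-1-\log(2/\eta)\big).
\end{equation}
Each vector $\Ph^{\rm big}\x^\cS$ has $\ell_1$ norm at most $k'$ and at most $u$ nonzeros. With $z=e^{-X}$, we have $zn=u\lambda/\Lambda\le u$. So the number of possible supports is at most
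\[
\sum_{j\le u}\binom nj\le z^{-u}(1+z)^n\le e^{u(X+1)}.
\]
On one support, comparison of volumes allows at most $(1+1/\eta)^u\le(2/\eta)^u$ such vectors at pairwise $\ell_1$ distances greater than $2\eta k'$. If all the vectors were this far apart, we would have $\log|\cF|\le uX(2+\log(2/\eta))$. This contradicts \eqref{eq:many}, because $4/\eta>3+2\log(2/\eta)$ for $\eta\le\frac12$.

Hence there are distinct $\cS,\cS'\in\cF$ for which $\x=\x^\cS-\x^{\cS'}$ has $\|\Ph^{\rm big}\x\|_1\le2\eta k'$. This vector has support in $\cM^{(2)}$ and $\|\x\|_1\ge2(1-\eta)k'$. By \eqref{eq:rest}, $\|\Ph\x\|_1\le2(\sigma+3\eta)k'$. Therefore $(1-\eta)/D\le\sigma+3\eta$, and the claim follows since $D\ge1$. \qed

\subsection{Corollary \ref{cor:block}}\label{sec:pblock}
Put $L=\log(N/s)$ and, for the block model,
\[
g=s/b,\qquad R=b^{1/J},\qquad Y=\frac{gLR}{\log(eR)},\qquad m_0=s+Y.
\]
Since $\log(eR)\asymp_D\log(2b)$, the right side of \eqref{eq:block} has the order of $m_0$. Section \ref{sec:ineq} shows that
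\begin{align}
h_k&\le2L\min(k,g)+\psi_s(k)&&(k\in[s]),\label{eq:hupper}\\
h_{gq}&\ge gL/4&&(q\in[b]).\label{eq:hlower}
\end{align}

\paragraph{Upper bound for blocks.}
Let $t_j=1+Y/(gR^j)$ for $j\in[J]$. Given $k\in[s]$, take the least $j\in[J]$ with $k\le gR^j$, and put $z=gR^j/k\ge1$. Then $t_jk=k+Y/z\le m_0$, so
\[
\psi_{m_0}(t_jk)\ge\max\left\{\psi_s(k),\ \frac{Y\log(ez)}{z}\right\}.
\]
If $k\ge g$, then $z\le R$. As $\log(ez)/z$ decreases for $z\ge1$, the second term is at least $gL$. If $k<g$, then $z=gR/k>R$, and the second term is at least $Yk\log(eR)/(gR)=kL$.

By \eqref{eq:hupper}, $h_k\le3\psi_{m_0}(t_jk)$, which means $w_k(3t_j)\le3em_0$. Hence $W_J\le3em_0$ and $\tau(3em_0)\le3t_1=3+3L/\log(eR)$. Theorem \ref{thm:main}a) gives both upper bounds.

\paragraph{Lower bound for blocks.}
Let $m=W_J$. By \eqref{eq:window}, $m\ge s$. Put $\rho=\lfloor R\rfloor\ge R/2$. Among the $J+1$ windows $I_{g\rho^i}(m)$, $0\le i\le J$, two share a point $t$, say those with indices $i<i'$. For $k=g\rho^i$, the second of these windows gives $tk\le m/\rho$. The first then gives
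\[
gL/4\le h_k\le\psi_m(m/\rho)=m\log(e\rho)/\rho.
\]
Thus $m\ge Y/8$, and Theorem \ref{thm:main}b) completes the proof of \eqref{eq:block}.

\paragraph{Trees.}
Section \ref{sec:ineq} also proves \eqref{eq:hupper} for the tree model with $g=s/L$. The upper bound above did not require $g$ or $b$ to be integers. Taking $b=L$ and noting that $R\ge\log(eR)$, we obtain the upper bound in \eqref{eq:tree}.

For the lower bound, let $b$ be the power of two in $(L/2,L]$, and let $g=\lfloor s/(10L)\rfloor\ge s/(20L)$. Partition the leaves into blocks, each being the leaf set of a complete subtree with $b$ leaves. Given $g$ blocks, take all nodes of depth at most $\log_2g$, the $g$ subtrees, and the paths joining them to the root. This is a rooted subtree with at most
\[
g\big(3+\log_2(N/g)+2b\big)\le g\big(3+\log_2(20Le^L)+2L\big)\le10gL\le s
\]
nodes. So the tree model contains a block model on its $(N+1)/2$ leaves, with sparsity $gb\le s/10$. Restricting a matrix to the leaf columns and applying \eqref{eq:block} gives $n^*(\cM,D)=\Omega_D(gL\,b^{1/J}/\log(2b))$, which has the order in \eqref{eq:tree}. \qed

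\subsection{Corollary \ref{cor:log}}\label{sec:plog}
Since $m/t=s\log s$, condition i) says that $h_k\le c\,\psi_m(tk)=\psi_{cm}(ctk)$ for some constant $c\ge1$. Lemma \ref{lem:layer}, with $(ct,cm)$ in place of $(t,m)$, $a=0$ and $K=2s\log s$, gives ii). Next, ii) with $\e=1/14$ gives distortion at most $2$, by Lemma \ref{lem:band} with $K'=0$ and $K=2s$. So ii) implies iii).

Assume iii), or its extension for transitive models, and let $D$ bound the distortion. Apply Lemma \ref{lem:mass} with $\eta=1/(5D)$. For a matrix in $\cB(N,n;d)$ all $\mu_i$ are equal, so in either case $\mu(I_k(\Lambda n))\ge1/(5D)$. By \eqref{eq:moment}, each window contains a point $t'\le5D\lambda\bar d=\bigO(t)$. Then \eqref{eq:window} gives $h_k\le\psi_{\Lambda n}(t'k)=\bigO(\psi_m(tk))$, which is i). \qed

\section{Conclusion}
For a transitive sparsity model, the optimal size and sparsity of an RIP-1 matrix are determined by one interval of degrees for each support size. Distortion $D$ allows $\lfloor D\rfloor$ degrees with which to meet these intervals, and no real matrix improves on the resulting stack by more than constants. The same intervals decide when the degree $\log_s(N/s)$ is available.

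We have not determined the order of $n^*(\cM,D)$ at integer $D$, nor whether the logarithmic factor in Theorem \ref{thm:all} can be removed. The construction is probabilistic, and explicit stacks would be of interest.

\section{Appendix}
\subsection{Auxiliary results}
The first lemma is the standard collision bound of \cite{bmrv}, see also \cite[Lemma 6]{ir}.

\begin{lemma}\label{lem:tail}
Let $|\cT|\le k$, $dk\le n$ and $u>0$. A draw from $\cB(N,n;d)$ satisfies
\[
\operatorname{Prob}(\loss(\cT)\ge u)\le\left(\frac{ed^2k^2}{un}\right)^u.
\]
\end{lemma}
\begin{proof}
We may assume $k\ge2$ and $u\ge\nu:=d^2k^2/n$. Expose the ones in sequence, column by column. Each lands in a row met by an earlier column with conditional probability at most $d(k-1)/(n-d)\le dk/n$. Hence $\mathbb E z^{\loss(\cT)}\le e^{z\nu}$ for $z\ge1$. Apply Markov's inequality with $z=u/\nu$.
\end{proof}

\begin{lemma}\label{lem:pack}
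Let $k\in[s]$ and $0<\eta\le\frac12$. For some integer $k'\in[k/2,k]$ there is a nonempty family $\cF$ of $k'$-element members of $\cM$, with pairwise intersections at most $\eta k'$, such that $\log|\cF|\ge\eta h_k/2-k$.
\end{lemma}
\begin{proof}
For each $k'\in[k/2,k]$ fix a largest family $\cF_{k'}$ with the stated intersection property, and let $F$ be the greatest of their cardinalities. Start from $\cS\in\cP_k$. While the remaining set has size $k'\ge k/2$, maximality gives a member of $\cF_{k'}$ meeting it in more than $\eta k'\ge\eta k/2$ elements. Remove that intersection.

There are at most $1+1/\eta\le2/\eta$ steps. Given the earlier steps, each has at most $2^kF$ outcomes. More than $k/2$ elements are removed in total, so the outcomes determine $\cS$ within $\cP_k$. Therefore $h_k\le(2/\eta)(k+\log F)$.
\end{proof}

\subsection{Derivation of inequalities}\label{sec:ineq}
\paragraph{Inequality \eqref{eq:hupper}.}
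Every model has $h_k\le\log\binom Nk\le kL+\psi_s(k)$. The block model has $\binom{N/b}{g}\le e^{g(L+1)}\le e^{2gL}$ maximal members. The tree model has at most $4^s\le e^{2gL}$ when $g=s/L$, by the bound on Catalan numbers. Each maximal member has $\binom sk\le e^{\psi_s(k)}$ subsets of size $k$, so in both cases $h_k\le2gL+\psi_s(k)$.

\paragraph{Inequality \eqref{eq:hlower}.}
Form $g$ disjoint groups of $Q=\lfloor N/s\rfloor$ blocks. A word in $[Q]^g$ selects one block from each group. At most $2^gQ^{g/2}$ words agree with a given word in more than $g/2$ positions. A greedy choice therefore gives at least $(\sqrt Q/2)^g$ words, any two of which agree in at most $g/2$ positions. Since $N/s\ge64$, this number is at least $(N/s)^{g/4}$. Taking the first $q$ coordinates of each selected block gives members of size $gq$ with pairwise intersections at most $gq/2$.

\end{document}
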